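# Safety and Progress at Every Step: The Price of Replanning in Finite-Horizon Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe learner that keeps to its first plan respects its risk threshold, but may later pass up reward that a new safe plan would collect. A learner that replans at every step collects this reward, but its risk can grow linearly with the horizon. This paper determines how much risk is needed to guarantee both safety and progress at every step.

We consider finite decision problems of $m\ge2$ steps, including Bayesian learning with Dirichlet-Categorical models. Risk is the failure probability of the policy that is actually executed, in excess of the unavoidable minimum. Rewards are scaled so that permission to take risk $\Phi$ is worth at most one unit. After every history, we require the agent to be within $\epsilon$ of the best policy that starts there and always keeps its risk at most $\Phi$.

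We prove that, in the worst case, the threshold must then be raised by a factor of exactly
$$1+(m-1)\big(1-\epsilon^{1/(m-1)}\big),$$
which is below $1+\ln(1/\epsilon)$ for every horizon. This factor is attained by a randomised rule that replans at most $\ln(1/\epsilon)$ times in expectation. Both randomisation and memory are needed: the factor is $m$ for deterministic policies, and $\Theta(\min\{m,\sqrt{m\ln(1/\epsilon)}\})$ for randomised Markov policies when $\epsilon\le1/16$. The guarantees are relative to the agent's prior and assume exact planning.

## 1 Introduction

An agent that learns on a physical system has to be judged throughout its training. At any moment we would like to know that it is unlikely to enter an unsafe state, and that it is not forgoing reward which it could safely obtain. Safe Reinforcement Learning (RL) commonly pursues both aims with a filter. The filter scores each action by the risk of taking it and then behaving as safely as possible, and admits the actions whose score is below a threshold.

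However, the agent does not then behave as safely as possible. At the next step it is granted the whole threshold again, so the risks accumulate. The usual remedy is to fix a risk budget at the start. This bounds the total risk, but once the budget is spent the agent must decline every further risk, however small and however well rewarded. It is thus natural to ask whether safety and progress can be guaranteed together at all times, and at what cost.

**Related Work** Our starting point is Risk-aware Cautious RL (RCRL), proposed by Mitta et al. (2023), which filters actions using a Dirichlet-Categorical model. Its authors point out a circularity: the risk depends on the agent's later choices, and these depend on the risk. They break it by assuming that the later choices are the safest ones. Their theorem concerns the estimation of this surrogate, and does not bound the risk of the resulting behaviour. Probabilistic shields (Jansen et al. 2020) use a similar surrogate. Heck et al. (2026) show that such local shields do not guarantee safety, and that in general no safe shield admits every safe policy.

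In a constrained Markov Decision Process (MDP) with one initial distribution, randomised Markov policies are optimal (Altman 1999). An optimal policy need not remain optimal at the states that it reaches (Haviv 1996). Chong, Miller, and Adaska (2012) and Chow and Pavone (2015) recover Bellman's principle by changing the threshold of each later problem, and Ho et al. (2023) address the mismatch with recursive constraints. Other work imposes a threshold at every state (Geibel and Wysotzki 2005). In that setting, Lee, Sedwards, and Czarnecki (2021) show that the natural Bellman operator for deterministic policies may have no fixed point. Gan and Mandal (2026) constrain every subprocess, and show that stationary policies can be suboptimal from the initial state and are NP-hard to optimise. To our knowledge, the risk required for near-optimality after every history, against an unchanged threshold, has not been determined.

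Switching to a better plan whenever one appears is a classical way to improve a policy (Sutton, Precup, and Singh 1999; Chang, Givan, and Chong 2004). Randomising in order to switch rarely is familiar from online learning (Kalai and Vempala 2005). Our rule combines these ideas with the Snell envelope of optimal stopping (Snell 1952).

**Contributions** We define risk with respect to the policy that is actually executed. The *price* of a class of policies is the factor by which the risk threshold must be raised so that some policy in the class is always within $\epsilon$ of the best safe plan available. Table 1 gives the price of three classes.

| Policy class | Price |
|---|---|
| Deterministic, with any memory | $m$ |
| Randomised Markov, for $\epsilon\le 1/16$ | $\Theta\big(\min\{m,\sqrt{m\ln(1/\epsilon)}\}\big)$ |
| Randomised, with memory | $1+(m-1)(1-\epsilon^{1/(m-1)})<1+\ln(1/\epsilon)$ |

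*Table 1: Worst-case price over finite problems of $m\ge2$ steps, under the reward normalisation (2).*

The last row gives a guarantee at every point of Bayesian learning, with a factor that does not grow with the length of training. For $\epsilon=0.01$ the factor is below $5.61$. For returns in $[0,1]$, the standard Lagrangian argument gives $1+1/\epsilon=101$. The middle row shows that no rule based only on the current time, state and posterior has a horizon-free price under (2), however it is tuned.

These results concern what is achievable. We do not claim that exact Bayesian planning is computationally efficient.

## 2 Background

### 2.1 Problem Setup

**Definition 2.1.** A *problem of length $T$* is a finite MDP in which each state $z$ carries a time $t\in\{0,\dots,T\}$, and each transition increases the time by one. A non-terminal state has a finite non-empty action set $A(z)$, transition probabilities $P(z'|z,a)$ and real expected rewards $r(z,a)$. All states at time $T$ are terminal, and earlier states may be terminal too. Some terminal states are *unsafe*, and entering one is a *failure*. The initial state $z_0$ has time $0$.

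No reward or cost accrues after termination. For a function $f$ on states, we write $Pf(z,a)=\sum_{z'}P(z'|z,a)f(z')$.

**Definition 2.2.** A *history* $h$ is a sequence of states and actions that ends in a state. A *policy* $\pi$ maps histories to distributions over actions. It is *Markov* if it depends only on the last state, and *deterministic* if each distribution is a point mass. Its *value* $v_\pi(h)$ is the expected total reward collected after $h$.

A history $h$, or a pair $(h,a)$, is *reachable* if it has positive probability under $\pi$ from the starting state in question.

### 2.2 Dirichlet-Categorical Model

Suppose that the environment has finitely many states, known expected rewards and known unsafe states. Its unknown transition rows have independent priors $Dir(\alpha_a^{i1},\dots,\alpha_a^{iN})$. Under the agent's belief, action $a$ leads from $s^i$ to $s^j$ with probability $\alpha_a^{ij}/\sum_k\alpha_a^{ik}$, after which $\alpha_a^{ij}$ increases by one.

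The triples $z=(t,s,\alpha)$ that can occur within $T$ steps therefore form a problem in the sense of Definition 2.1, namely the Bayes-adaptive MDP (Duff 2002). Its policies are learning algorithms. Its conditional probabilities are exact posterior probabilities, which account for everything the agent will later learn and do.

Our upper bounds apply to general problems, and hence to this one. Our lower bounds use problems with known dynamics.

## 3 Lazy Replanning for Cautious Exploration

In Section 3.1 we define risk, progress and price, and state the main theorem. In Section 3.2 we give a replanning rule that attains the optimal price. In Section 3.3 we treat agents that do not remember a plan.

### 3.1 Definition of Risk, Progress and Price

Let $\rho_*(z)$ be the least probability of failure from $z$, over all policies. It equals $1$ at unsafe states and $0$ at other terminal states. We call a policy that attains it a *safety mode*. The *cost* of an action is the failure probability that it adds:
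$$\kappa(z,a)=P\rho_*(z,a)-\rho_*(z).$$
Heck et al. (2026) use the same increment to account for risk. By Bellman's equation, $\kappa\ge0$, and every non-terminal state has an action of cost $0$.

**Definition 3.1.** Fix a risk horizon $m\le T$. If $h$ ends at time $t$, the *risk* of action $a$ under policy $\pi$ is
$$\rho^m_\pi(h,a)=\mathbb E^\pi\Big[\sum_{i=0}^{m-1}\kappa(z_{t+i},a_{t+i})\,\Big|\,h,\ a_t=a\Big].\tag{1}$$
A policy started at $z$ is *$\Phi$-safe* if $\rho_\pi^m(h,a)\le\Phi$ for every reachable $(h,a)$.

The expectation in (1) telescopes. It equals the probability of failure when the agent takes $a$, follows its own policy for $m-1$ further steps and then enters safety mode, minus $\rho_*(z_t)$. If failure can always be avoided, this is the probability of failing within $m$ steps. If $m=T$, it is the probability of ever failing, in excess of the unavoidable minimum.

Let $v^\Phi(z)$ be the largest value of a $\Phi$-safe policy started at $z$. The maximum is attained (Lemma 2). In particular, $v^0(z)$ is the best value available without any avoidable risk. We choose the unit of reward so that
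$$v^\Phi(z)-v^0(z)\le1\quad\text{for all }z.\tag{2}$$
This holds automatically when returns lie in $[0,1]$, as in goal-reaching tasks.

**Definition 3.2.** A policy started at $z_0$ is *$\epsilon$-progressive* if $v_\pi(h)\ge v^\Phi(z)-\epsilon$ for every reachable history $h$, where $z$ is the last state of $h$.

A progressive agent can thus never gain more than $\epsilon$ by handing over to a new $\Phi$-safe agent that has the same knowledge and no past commitments.

**Definition 3.3.** The *price* of a class of policies is the infimum of all $c$ with the following property. For every problem of length $T=m$ and every $\Phi>0$ satisfying (2), the class contains a policy that is both $c\Phi$-safe and $\epsilon$-progressive.

**Theorem 3.1.** *Let $m\ge2$, $0<\epsilon<1$ and $L=\ln(1/\epsilon)$.*

*(a) The price of the class of all policies is*
$$c_m(\epsilon):=1+(m-1)\big(1-\epsilon^{1/(m-1)}\big),$$
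*which increases to $1+L$ as $m\to\infty$.*

*(b) If $\epsilon\le1/16$, the price of Markov policies lies between $\frac1{48}\min\{m,\sqrt{mL}\}$ and $48\min\{m,\sqrt{mL}\}$.*

*(c) The price of deterministic policies is $m$.*

The upper bound in (a) follows from Theorem 3.2 and Lemma 2. Part (b) is given by Theorems 3.4 and 3.5. The lower bound in (a), and part (c), are proved in Section 4.

### 3.2 LRP: Lazy Replanning

Suppose that a planner offers, at each state $z$, a policy $\pi_z$ started at $z$, which we call a *plan*. The plans need not be optimal. A *position* $\xi$ is a plan together with one of its reachable histories. We use the following notation:

- $g(\xi)$ is the value of continuing the plan from $\xi$;
- $\xi^+$ is the random position after one more step of the plan;
- $\xi_z$ is the starting position of $\pi_z$.

If $\xi$ is currently at state $z$, its *deficit* is $d(\xi)=g(\xi_z)-g(\xi)$. This is the gain from replanning now.

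Set $D(\xi)=\epsilon$ at terminal positions, and compute backwards in time
$$\bar D(\xi)=\mathbb E\,D(\xi^+),\qquad D(\xi)=\max\{d(\xi),\bar D(\xi)\}.\tag{3}$$
Thus $D$ is the Snell envelope of the deficit along the current plan, with terminal payoff $\epsilon$. At a position $\xi$ with current state $z$, the agent replans with probability
$$x(\xi)=\frac{D(\xi)-\bar D(\xi)}{D(\xi)-\bar D(\xi)+\bar D(\xi_z)}.\tag{4}$$

> **Algorithm 1: Lazy Replanning (LRP)**
>
> **input:** plans $(\pi_z)$, tolerance $\epsilon$
>
> 1. Compute $D$ and $\bar D$ by (3), and set $\xi\leftarrow\xi_{z_0}$.
> 2. While the current state $z$ is not terminal:
>    - with probability $x(\xi)$, set $\xi\leftarrow\xi_z$;
>    - draw an action from the plan at $\xi$ and execute it;
>    - observe the next state and advance $\xi$.

The agent does not replan every time it has a deficit, because the gains from future replanning already count towards its present value. It replans just often enough to cover the remainder. We will see that replanning with probability $x$ multiplies $D$ by $1-x$ in expectation. If the deficits are at most $1$, then $D$ stays in $[\epsilon,1]$, and this produces the logarithm.

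**Theorem 3.2.** *Let $2\le m\le T$ and $0<\epsilon<1$. Suppose that every plan is $\Phi$-safe and every deficit is at most $1$. Then:*

1. *at every reachable history, ending in $z$, the value of LRP is at least $g(\xi_z)-\epsilon$;*
2. *LRP replans at most $\ln(1/\epsilon)$ times in expectation;*
3. *LRP is $c_m(\epsilon)\Phi$-safe.*

The proof is in Appendix A. Under (2), optimal $\Phi$-safe plans have deficits at most $1$ (Lemma 2), so with these plans LRP is $\epsilon$-progressive. Taking $m=T$ in the model of Section 2.2 gives a guarantee throughout learning.

**Corollary 3.3.** *Fix a Dirichlet-Categorical model, a training length $T\ge2$, a threshold $\Phi$ satisfying (2), and $0<\epsilon<1$. There is a learning algorithm for which the following hold at every step, where $z$ denotes the current time, state and posterior.*

- *Given the data and the action being executed, the posterior probability of failing at any later time in training is at most $\rho_*(z)+\Phi(1+\ln(1/\epsilon))$.*
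- *Given the data, the posterior expected remaining reward is at least that of every $\Phi$-safe learning algorithm started at $z$, minus $\epsilon$.*

**Remark 3.1.** The rule (4) never consults the costs. The same policy therefore preserves, up to the factor $c_m(\epsilon)$, any number of constraints of the form (1) with non-negative costs that all the plans satisfy.

### 3.3 The Price of Markov Policies

A filter such as RCRL does not remember a plan. With its Q-table held fixed, it is a Markov policy. Such policies can do better than the linear price, although much less well than LRP. As before, let $L=\ln(1/\epsilon)$.

**Theorem 3.4.** *Let $T=m\ge2$ and $0<\epsilon\le1/2$, and assume (2). There is an $\epsilon$-progressive Markov policy that is $48\min\{m,\sqrt{mL}\}\,\Phi$-safe.*

The construction (Appendix B) controls the agent's regret at every exchange rate between risk and reward simultaneously. It is in the spirit of potential arguments for prediction with expert advice (Cesa-Bianchi and Lugosi 2006).

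**Theorem 3.5.** *Let $m\ge2$ and $0<\epsilon\le1/16$. The price of Markov policies is at least $\frac1{48}\min\{m,\sqrt{mL}\}$. This holds even for problems with known dynamics, rewards in $[-1,1]$ and at most two actions per state, in which failure can always be avoided.*

The proof is in Appendix C. A Markov agent must behave in the same way in a subproblem however it got there. By offering it pairs of subproblems at suitable tolls, the environment forces it towards a single exchange rate, and then exploits that rate. The argument resembles those that derive expected utility from dynamic consistency (Hammond 1988).

## 4 Case Studies

We now analyse two examples, which complete the proof of Theorem 3.1. Both use the following actions, where $0<\Phi<1$:

- *dare* pays a reward, then fails with probability $\Phi$ and otherwise moves on;
- *pass* moves on with no reward and no danger;
- *quit* ends the run safely with no reward.

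Here $\rho_*=0$ outside the unsafe states, and $v^0=0$. Daring has cost $\Phi$ and $T=m$, so a $\Phi$-safe policy dares at most once on any reachable path.

**Corridor -** There are $m$ consecutive states, each offering *quit*, or *dare* with reward $1$. Thus $v^\Phi=1$ at each of them. An $\epsilon$-progressive deterministic policy can never quit, so its first action has risk $1-(1-\Phi)^m$. Letting $\Phi\to0$ shows that the deterministic price is at least $m$.

Conversely, in any problem, delete the actions with $\kappa>\Phi$. No $\Phi$-safe policy uses them. An optimal deterministic Markov policy for the remaining problem has value at least $v^\Phi$ at every state, and it is $m\Phi$-safe. This proves Theorem 3.1(c).

**Tapered Bridge -** Let $n=m-1$, $q=\epsilon^{1/n}$ and $d_j=q^{j-1}$, so that $d_{n+1}=\epsilon$. The initial state offers *quit*, or *dare* with reward $1$. It is followed by states $z_1,\dots,z_n$, where $z_j$ offers *pass*, or *dare* with reward $d_j$. Then $v^\Phi(z_0)=1$ and $v^\Phi(z_j)=d_j$.

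Any $\epsilon$-progressive policy dares at $z_0$ with positive probability. Condition on its reaching $z_1$. Let $y_j$ be the probability that it reaches $z_j$ and dares there, and put $S_j=\sum_{i=j}^ny_id_i$. The state $z_j$ is reached with probability at least $(1-\Phi)^n$. Averaging the progress requirement over the histories that end at $z_j$ gives
$$S_j\ge(1-\Phi)^n(d_j-\epsilon).$$
Summation by parts gives
$$\sum_{j=1}^ny_j=\sum_{j=1}^n\frac{S_j-S_{j+1}}{d_j}=\frac{S_1}{d_1}+\sum_{j=2}^nS_j\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big).$$
All coefficients on the right are non-negative. We substitute the lower bounds on $S_j$ and undo the summation by parts, obtaining
$$\sum_{j=1}^n y_j\ge(1-\Phi)^n\sum_{j=1}^n\frac{d_j-d_{j+1}}{d_j}=(1-\Phi)^n\,n(1-q).$$
The first dare therefore has risk at least $\Phi\big(1+(1-\Phi)^m\,n(1-q)\big)$. Letting $\Phi\to0$ proves the lower bound in Theorem 3.1(a).

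**Discussion -** In the Corridor, RCRL with the exact model scores every dare at $\Phi$, since it assumes that the agent will quit afterwards. With threshold $\Phi$ and greedy action selection on the optimal Q-values, it dares every time. Its actual risk is then close to $m\Phi$ when $m\Phi$ is small.

One could replace (2) by the stronger requirement that all returns from any given state lie in an interval of length $1$. Our upper bounds still apply. Dividing the rewards of our examples by $2m$ shows that the lower bounds hold with $2m\epsilon$ in place of $\epsilon$. Hence the three orders in Table 1 are unchanged when $\epsilon\le(8m)^{-2}$.

For fixed $\epsilon$, this stronger requirement does make all three prices bounded in $m$. Keep only the actions with $\kappa\le\Phi$, and optimise the Lagrangian reward $r-\epsilon\kappa/\Phi$. Comparison with a $\Phi$-safe policy shows that the optimum is $\epsilon$-progressive. Comparison with a $0$-safe policy bounds its expected remaining cost by $\Phi/\epsilon$. The resulting factor is $1+1/\epsilon$, which LRP improves to $1+\ln(1/\epsilon)$.

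## 5 Conclusions

In finite-horizon problems, a learning agent can keep its actual risk bounded and remain competitive with the best fresh safe plan after every history. Under the normalisation (2), the necessary increase in the risk threshold is logarithmic in the tolerance and bounded in the horizon, and we have found its exact worst-case value. Without memory the increase grows as the square root of the horizon, and without randomisation it grows linearly.

Two questions remain open. Our Markov upper bound requires the risk horizon to cover the whole run, whereas Theorem 3.2 allows any $T\ge m$. Also, (3) is a single backward pass over plan positions, but in a Bayes-adaptive problem there can be exponentially many of these, so efficient approximations are needed.

# Appendix

## A Guarantees for Lazy Replanning

**Proof of Theorem 3.2.** We prove the bounds conditionally on the agent's position. Averaging over the positions compatible with an observed history then gives the bounds as stated.

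Since the deficits are at most $1$, backward induction in (3) gives $\epsilon\le\bar D\le D\le1$. In particular $0\le x<1$. Rearranging (4) gives
$$x(\xi)\bar D(\xi_z)+(1-x(\xi))\bar D(\xi)=(1-x(\xi))D(\xi).\tag{5}$$
Moreover, $x(\xi)>0$ only if $D(\xi)=d(\xi)$, so
$$x(\xi)d(\xi)=x(\xi)D(\xi).\tag{6}$$

*Progress.* Let $G(\xi)$ be the expected remaining reward when LRP begins a step in position $\xi$. We claim that
$$G(\xi)=g(\xi)+D(\xi)-\epsilon.\tag{7}$$
This holds at terminal positions. Suppose that it holds at the next time. If the position after the replanning decision is $\zeta$, the expected remaining reward is then $g(\zeta)+\bar D(\zeta)-\epsilon$. Writing $x=x(\xi)$, and using (5) and (6),
$$\begin{aligned}
G(\xi)&=x\big[g(\xi_z)+\bar D(\xi_z)\big]+(1-x)\big[g(\xi)+\bar D(\xi)\big]-\epsilon\\
&=g(\xi)+x\,d(\xi)+(1-x)D(\xi)-\epsilon\\
&=g(\xi)+D(\xi)-\epsilon.
\end{aligned}$$
This proves (7). Since $D\ge d$, we obtain $G(\xi)\ge g(\xi_z)-\epsilon$, which is the first claim.

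*Number of replannings.* Let $N_k(\xi)$ be the expected number of replannings in the next $k$ steps. By Lemma 1 below, $N_k(\xi)\le k(1-\epsilon^{1/k})\le\ln(1/\epsilon)$. Taking $k=T$ gives the second claim.

*Safety.* Let $W_k(\xi)$ be the expected cost of the next $k$ steps of LRP. Let $b_k(\xi)$ be the same quantity if the current plan is kept. Costs are non-negative and plans are $\Phi$-safe, so $b_k(\xi_z)\le\Phi$ for $k\le m$. We claim that
$$W_k(\xi)\le b_k(\xi)+\Phi N_k(\xi)\qquad(0\le k\le m).\tag{8}$$
This is trivial for $k=0$ and at terminal positions. Otherwise, let $\xi'$ be the position in which LRP begins the next step. The induction hypothesis gives
$$\begin{aligned}
W_k(\xi)&\le x\,b_k(\xi_z)+(1-x)\,b_k(\xi)+\Phi\,\mathbb E N_{k-1}(\xi')\\
&\le b_k(\xi)+\Phi\big(x+\mathbb E N_{k-1}(\xi')\big),
\end{aligned}$$
which is (8).

Now suppose that LRP draws action $a$ from position $\zeta$ at state $z$. By (8) and Lemma 1, the risk of this action is at most
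$$\Big(\kappa(z,a)+\mathbb E\big[b_{m-1}(\zeta^+)\mid a\big]\Big)+\Phi(m-1)\big(1-\epsilon^{1/(m-1)}\big).$$
The first bracket is the risk of $a$ under the plan itself, so it is at most $\Phi$. This proves the third claim. ∎

**Lemma 1.** *If every deficit is at most $1$, then $N_k(\xi)\le k(1-\epsilon^{1/k})$ for every position $\xi$ and every $k\ge1$.*

**Proof.** Let $\xi^{(0)}=\xi,\xi^{(1)},\dots$ be the positions in which LRP begins successive steps, and let $x_i=x(\xi^{(i)})$. After termination, keep the position fixed and set $x_i=0$. By (5),
$$D(\xi^{(j)})\prod_{i<j}(1-x_i)^{-1}$$
is a martingale in $j$. Since $\epsilon\le D\le1$, it follows that $\mathbb E\prod_{i<k}(1-x_i)^{-1}\le1/\epsilon$.

We have $N_k(\xi)=\mathbb E\sum_{i<k}x_i$. The AM-GM inequality and then Jensen's inequality give
$$\frac1\epsilon\ge\mathbb E\Big(1-\frac1k\sum_{i<k}x_i\Big)^{-k}\ge\Big(1-\frac{N_k(\xi)}k\Big)^{-k}.$$
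Rearranging proves the lemma. ∎

**Lemma 2.** *An optimal $\Phi$-safe policy exists from every state. If these policies are used as the plans and (2) holds, then every deficit is at most $1$.*

**Proof.** Represent a policy by the probabilities of its pairs $(h,a)$. These vectors form a polytope, on which the value is linear. After multiplication by the probability of $(h,a)$, the constraint $\rho_\pi^m(h,a)\le\Phi$ is linear too, and it is vacuous when that probability is zero. A policy that uses only actions of cost $0$ is feasible. Hence the maximum is attained.

Suppose that an optimal plan had a position $\xi$, at state $z$, with $g(\xi)<v^0(z)$. Replace its continuation there by an optimal $0$-safe policy. The plan stays $\Phi$-safe and its value strictly increases, which is a contradiction. Thus $d(\xi)\le v^\Phi(z)-v^0(z)\le1$. ∎

## B Upper Bound for Markov Policies

**Proof of Theorem 3.4.** If $L\ge m$, the deterministic Markov policy of Section 4 suffices. Assume that $L<m$.

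Measure costs in units of $\Phi$. Replace $r(z,a)$ by $r(z,a)+Pv^0(z,a)-v^0(z)$. This subtracts $v^0(z)$ from every value at $z$, so we may assume that $v^0=0$.

Let $\mathcal F(z)$ be the set of pairs $(g,b)$, where $g$ is the value and $b$ is the expected total cost of a $\Phi$-safe policy from $z$. Then $(0,0)\in\mathcal F(z)$ and $g\le1$. Since $T=m$, we also have $0\le b\le1$. For $\lambda\ge0$ and a parameter $K\ge32$, define
$$w(\lambda)=\epsilon\lambda+\frac1{1+\epsilon\lambda},\qquad
\ell_z(\lambda)=\max_{(g,b)\in\mathcal F(z)}\big(\lambda g-w(\lambda)b\big),\qquad
R(\lambda)=K\ln\frac{1+\lambda}{1+\epsilon\lambda}.$$
Note that $w\ge1$, $0\le w'\le\epsilon$ and $0\le R\le KL$. Put $\eta_k=KL+32k/K$.

We construct a Markov policy backwards in time. Its value $G$ and its expected total cost $W$ will satisfy, at each state $z$ with $k$ steps remaining,
$$\lambda G(z)-W(z)\ge\ell_z(\lambda)+R(\lambda)-\eta_k\qquad\text{for all }\lambda\ge0.\tag{9}$$
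At terminal states $G=W=\ell_z=0$, so (9) holds.

Let $z$ be non-terminal, and assume (9) at its successors. Let $A_1$ be the non-empty set of actions with $\kappa(z,a)\le1$. For $a\in A_1$, put
$$G_a=r(z,a)+PG(z,a),\qquad W_a=\kappa(z,a)+PW(z,a).$$
A $\Phi$-safe policy starts with an action in $A_1$, and its continuation is $\Phi$-safe from the next state. Using $w\ge1$ and the induction hypothesis,
$$\begin{aligned}
\ell_z(\lambda)&\le\max_{a\in A_1}\Big[\lambda r(z,a)-\kappa(z,a)+\sum_{z'}P(z'|z,a)\,\ell_{z'}(\lambda)\Big]\\
&\le\max_{a\in A_1}(\lambda G_a-W_a)-R(\lambda)+\eta_{k-1}.
\end{aligned}$$
By Lemma 3 below, there is a concave function $\psi$ with $\ell_z+R\le\psi\le\ell_z+R+32/K$. Therefore the convex functions
$$\lambda\mapsto\lambda G_a-W_a+\eta_k-\psi(\lambda),\qquad a\in A_1,$$
have a non-negative pointwise maximum on $[0,\infty)$.

We now use the theorem of Fan, Glicksberg, and Hoffman (1957): if finitely many real-valued convex functions on a convex set have a non-negative pointwise maximum, then some convex combination of them is non-negative on the whole set. Taking the weights of this combination as the action distribution at $z$ establishes (9).

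At $\lambda=0$, (9) gives $W(z)\le\eta_k$. Hence every executed action has risk at most $1+\eta_m$. Dividing (9) by $\lambda$ and letting $\lambda\to\infty$ gives $G(z)\ge g-\epsilon b$ for all $(g,b)\in\mathcal F(z)$. Hence the policy is $\epsilon$-progressive.

Finally, take $K=\max\{32,\sqrt{32m/L}\}$. Since $L<m$ and $mL>1$,
$$1+\eta_m\le1+32L+2\sqrt{32mL}\le48\sqrt{mL}.\qquad∎$$

**Lemma 3.** *If $\epsilon\le1/2$ and $K\ge32$, there is a concave function $\psi$ on $[0,\infty)$ such that $\ell_z+R\le\psi\le\ell_z+R+32/K$.*

**Proof.** For each $\lambda_0\ge0$, we find an affine function $\varphi$ that agrees with $\ell_z+R$ at $\lambda_0$ and satisfies $\ell_z+R\le\varphi+32/K$ everywhere. The infimum over $\lambda_0$ of the functions $\varphi+32/K$ is then the required $\psi$.

Fix $\lambda_0$, and for $\lambda\ge0$ write
$$\beta=1+\epsilon\lambda_0,\qquad y=\frac{\lambda-\lambda_0}{1+\lambda_0},\qquad u_1=\frac{1+\epsilon\lambda}{\beta},\qquad u_2=\frac{1+\lambda}{1+\lambda_0}=1+y.$$
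Then $u_2-u_1=(1-\epsilon)y/\beta$, so $u_1$ lies between $1$ and $u_2$. The tangent to $R$ at $\lambda_0$ exceeds $R(\lambda)$ by
$$K\int_{u_1}^{u_2}\frac{u-1}{u}\,du\ \ge\ \frac{K(u_2-u_1)(u_1+u_2-2)}{2(1+|y|)}\ \ge\ \frac{Ky^2}{4\beta(1+|y|)}.\tag{10}$$

Next we show that $\ell_z$ is at most $4|y|/\beta$ above an affine function that agrees with it at $\lambda_0$. Since $(0,0)\in\mathcal F(z)$, we may restrict the maximum defining $\ell_z$ to pairs with $0\le g\le1$.

*Case $\lambda_0\le1$.* The function $\ell_z$ is $1$-Lipschitz and $\beta\le2$. Hence
$$\ell_z(\lambda)\le\ell_z(\lambda_0)+2|y|\le\ell_z(\lambda_0)+4|y|/\beta.$$

*Case $\lambda_0>1$.* Put $\tau=\lambda/\lambda_0$. Then
$$\lambda g-w(\lambda)b=\tau\big(\lambda_0g-w(\lambda_0)b\big)+\frac b\beta\Big(\tau-\frac1{u_1}\Big).$$
If $\tau\le1$, then $u_1\le1$ and the last term is non-positive. If $\tau>1$, then $u_1\le\tau$, so $\tau-1/u_1\le2(\tau-1)\le4y$. Thus
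$$\ell_z(\lambda)\le\frac{\lambda}{\lambda_0}\,\ell_z(\lambda_0)+4|y|/\beta.$$

In either case, let $\varphi$ be the sum of this affine function and the tangent to $R$. By (10),
$$\ell_z(\lambda)+R(\lambda)-\varphi(\lambda)\le\frac1\beta\Big(4|y|-\frac{Ky^2}{4(1+|y|)}\Big).$$
For $|y|\ge1$, the bracket is at most $(4-K/8)|y|\le0$. For $|y|\le1$, it is at most $4|y|-Ky^2/8\le32/K$. Since $\beta\ge1$, the lemma follows. ∎

## C Lower Bound for Markov Policies

**Proof of Theorem 3.5.** Suppose that $c$ has the property of Definition 3.3 for Markov policies on the problems described in the theorem. The Corridor is one of these problems, so $c\ge1$. Put $M=m-1$.

*The problem.* Fix $0<\Phi<1$, and let $\delta$ be the reciprocal of a positive integer. We build finite layers $U_0,\dots,U_M$, where the states of $U_t$ have $t$ steps remaining. The layer $U_0$ consists of one safe terminal state. The layer $U_{t+1}$ consists of the following states.

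- For each $u\in U_t$ there is a *hazard* $[u]$. It offers *pass*, or *dare* with reward $1$, and its next state is $u$.
- For each $q,p\in U_t$ and each toll $o\in\{0,\delta,2\delta,\dots,1\}$ there is a *fork* $[q,p,o]$. One action leads to $q$ with reward $0$, and the other leads to $p$ with reward $-o$.

The initial state has a single action, with reward $0$, which leads to a uniformly random state of $U_M$. Since $[u,u,0]$ always leads to $u$, every state of every layer is reachable under every policy.

Here $v^0=0$. Write $H_u=v^\Phi(u)$. A $\Phi$-safe policy dares at most once, so $0\le v^\Phi\le1$ and (2) holds. Also
$$H_{[u]}=1,\qquad H_{[q,p,o]}\ge H_p-o.$$

Take a $c\Phi$-safe, $\epsilon$-progressive Markov policy. Let $G_u$ be its value at $u$, and let $\Phi W_u$ be its failure probability from $u$. Then $0\le W_u\le c$ and $G_u\ge H_u-\epsilon$. For $0\le\mu\le1$, define
$$X_t(\mu)=\max_{u\in U_t}(\mu W_u-G_u),\qquad Y_t(\mu)=\max_{u\in U_t}(\mu W_u-G_u+H_u).$$
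We have $X_0=0$, and the forks $[u,u,0]$ give $X_{t+1}\ge X_t$. Hence
$$0\le X_t(\mu)\le Y_t(\mu)\le c\mu+\epsilon.\tag{11}$$

We will show that hazards push $Y$ above $X$ by $\mu$, whereas forks make the two functions nearly parallel. At $\mu=0$ they differ by at most $\epsilon$. These facts are compatible only if the functions keep growing with $t$, and (11) limits this growth.

*Hazards.* Let $u$ attain $X_t(\mu)$, and let $x$ be the probability of daring at $[u]$. Then
$$W_{[u]}=x+(1-x\Phi)W_u,\qquad G_{[u]}=x+(1-x\Phi)G_u.$$
Since $H_{[u]}=1$ and $\mu x+1-x\ge\mu$,
$$Y_{t+1}(\mu)\ge(1-\Phi)X_t(\mu)+\mu.\tag{12}$$

*Forks.* Let $q$ attain $X_t(\mu)$ and let $p$ attain $Y_t(\mu)$. The number
$$o^*=X_t(\mu)-(\mu W_p-G_p)=X_t(\mu)-Y_t(\mu)+H_p$$
lies in $[0,1]$. Round it up to a multiple $o$ of $\delta$, and consider $f=[q,p,o]$. Whatever mixture the policy uses at $f$,
$$\mu W_f-G_f\ge X_t(\mu),\qquad H_f\ge Y_t(\mu)-X_t(\mu)-\delta.$$
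Consequently, for every $\mu'\in[0,1]$,
$$\begin{aligned}
X_{t+1}(\mu')&\ge X_t(\mu)+(\mu'-\mu)W_f,\\
Y_{t+1}(\mu')&\ge Y_t(\mu)+(\mu'-\mu)W_f-\delta.
\end{aligned}\tag{13}$$
The same slope $W_f$ occurs in both lines, which allows us to eliminate it.

*A geometric grid.* Set
$$k=\lceil4c\rceil,\qquad n=2k,\qquad\omega=\epsilon^{1/n},\qquad\nu_j=\epsilon\,\omega^{-j},\qquad\mu_j=\nu_j-\epsilon\qquad(0\le j\le n).$$
Then $0=\mu_0<\dots<\mu_n<1$, and $\omega(\mu_{j+1}-\mu_j)=\mu_j-\mu_{j-1}$. For $1\le j<n$, (13) at $\mu=\mu_j$ therefore gives
$$\omega X_{t+1}(\mu_{j+1})+Y_{t+1}(\mu_{j-1})\ge\omega X_t(\mu_j)+Y_t(\mu_j)-\delta.\tag{14}$$

Let $\bar X_j$ and $\bar Y_j$ be the averages of $X_t(\mu_j)$ and $Y_t(\mu_j)$ over $t=0,\dots,M-1$. By (11), all these terms lie in $[0,c\nu_j]$. Shifting $t$ to $t+1$ thus raises either average by at most $c\nu_j/M$.

Below, $o(1)$ denotes a term bounded by $\delta+\Phi$ times a constant that depends only on $m$, $\epsilon$ and $c$. Averaging (14) gives
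$$\bar Y_j-\omega\bar X_{j+1}\le\bar Y_{j-1}-\omega\bar X_j+\frac{2c\nu_j}M+o(1).$$
We have $\bar Y_0-\omega\bar X_1\le\epsilon$ by (11), and $\sum_{i\le j}\nu_i\le\nu_j/(1-\omega)$. Iterating, we obtain
$$\bar Y_j-\omega\bar X_{j+1}\le\epsilon+\frac{2c\nu_j}{M(1-\omega)}+o(1)\qquad(0\le j<n).\tag{15}$$
Averaging (12) gives
$$\bar Y_j\ge\bar X_j+\mu_j-\frac{c\nu_j}M-o(1).\tag{16}$$

Put $a_j=\bar X_j/\nu_j\in[0,c]$, and note that $\omega\bar X_{j+1}=\nu_ja_{j+1}$. Combining (15) and (16), and dividing by $\nu_j$,
$$a_j-a_{j+1}+1-\frac{2\epsilon}{\nu_j}\le\frac{3c}{M(1-\omega)}+o(1).$$
For $j\ge k$ we have $\nu_j\ge\sqrt\epsilon$, so $2\epsilon/\nu_j\le1/2$. Average the last inequality over $j=k,\dots,2k-1$. The differences $a_j-a_{j+1}$ telescope, and their average is at least $-c/k\ge-1/4$. Letting $\delta,\Phi\to0$ yields
$$M(1-\omega)\le12c.$$

Finally, $n\le10c$, so
$$1-\omega=1-e^{-L/n}\ge\frac12\min\Big\{1,\frac L{10c}\Big\}.$$
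Since $M\ge m/2$, we conclude that
$$c\ge\min\Big\{\frac M{24},\sqrt{\frac{ML}{240}}\Big\}\ge\frac1{48}\min\{m,\sqrt{mL}\}.\qquad∎$$
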